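\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{defn}{Definition}
\newdefinition{ass}{Assumption}

\newcommand{\jj}{\jmath}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Xr}{X_{\mathrm{ref}}}
\newcommand{\band}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dlog}{\frac{\dd\omega}{\omega}}

\begin{document}

\begin{frontmatter}

\title{The worst step response in a path graph with two types of agents, and the limit of end absorbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper studies $N$ agents of two types, coupled symmetrically along a path graph. Both open loops have two integrators and satisfy a passivity condition, and the boundary between the types has a non-zero DC reflection. We show that, for the worst ordering of the agents, the peak of the unit-step response is $(\rho/\pi+o(1))\ln N$, where $\rho^2>1$ is the ratio of the two DC transmission gains of the boundary. A wave absorber on the last agent lowers the constant to exactly $\rho/(\sqrt2\pi)$. No other controller on that agent, even a nonlinear one with full information, gives a smaller constant. With absorbers on both ends, the constant lies between $\rho/(e\pi)$ and $\rho/(\sqrt2\pi)$, and logarithmic growth occurs even for orderings that are $L_2$ string stable.
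\end{abstract}

\end{frontmatter}

\section{Introduction}

In a vehicle platoon with symmetric bidirectional control, a manoeuvre of the leader travels along the path graph as a wave. The wave returns from the ends, and a wave-absorbing controller on an end agent removes this reflection \cite{OConnor,MHHS}. For identical agents, one modified end controller can make the behaviour independent of the number of agents; see also \cite{Pates}.

Martinec, Herman and \v{S}ebek \cite{MHS} extended the wave description to non-identical agents. Two different neighbours form a \emph{soft boundary}, which reflects a part of the wave. Its DC transmission gains lie in $[0,2]$ \cite[Cor.~3]{MHS}, and they predict the plateau of the step response behind an isolated boundary \cite[Sec.~5.1]{MHS}. String stability is obtained there by adding a controller to each boundary. This leaves two questions. How large can the step response be when many boundaries are left uncontrolled? Could a better end controller take the place of the interior ones?

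Work on the scaling of platoons mostly concerns other situations. Transients are described in \cite{CV} for identical agents. The length-independent $\mathcal H_\infty$ bounds of \cite{YS,PY} are for the distances between identical masses, and \cite{HB} studies the effect of heterogeneity on the stability margin. In a continuous medium, a gradual transition amplifies a front by the factor of Green's law \cite{GKL}, which is the number $\rho$ below. The closest result known to us is the `splash' effect of Kurchanov, Myshkis and Filimonov \cite{KMF,MF}: peaks in a chain of identical masses grow without bound along special values of $N$. That effect rests on Kronecker's theorem and on the absence of damping. Here the agents are damped, and the growth is caused by their ordering.

We work with two agent types that satisfy Assumption~\ref{ass}. The results are: i) an upper bound on the step response for all orderings (Theorem~\ref{thm:upper}), ii) orderings that attain its leading constant, both without absorbers and with the free-end absorber (Theorem~\ref{thm:sharp}), iii) asymptotic worst-case optimality of this absorber among all controllers of the last agent (Theorem~\ref{thm:any}), and iv) string-stable systems with both end absorbers whose step response is nevertheless unbounded in $N$ (Theorem~\ref{thm:both}).

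\section{System model}

Each of the $N\ge2$ agents is of type $+$ or $-$. An \emph{ordering} is any sequence of $N$ types. The agent $i$ uses the open-loop transfer function $M_i\in\{M_+,M_-\}$ for both neighbours and starts from rest, so that
\begin{equation}
X_i=M_i\,(X_{i-1}-2X_i+X_{i+1}),\qquad i=1,\dots,N. \label{eq:model}
\end{equation}
The virtual outputs $X_0$ and $X_{N+1}$ are specified below.

\begin{ass}\label{ass}
The functions $M_\pm(s)$ are real rational and strictly proper, $sM_\pm(s)$ are positive real, and $M_\pm(\jj\omega)$ are finite with negative imaginary part for all $\omega>0$. At the origin,
\[
1/M_\pm(s)=z_\pm^2s^2-\beta_\pm s^3+O(s^4),\qquad z_+>z_->0,\quad \beta_\pm>0 .
\]
\end{ass}

The assumption is in force throughout. By \cite[Lemma~1]{MHS}, a soft boundary with type $+$ on its left has the DC transmission gains $\kappa_{\rm aa}=2z_+/(z_++z_-)$ and $\kappa_{\rm bb}=2z_-/(z_++z_-)$. We put
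\[
\rho=\sqrt{\kappa_{\rm aa}/\kappa_{\rm bb}}=\sqrt{z_+/z_-}.
\]
For example, the agents $M_-=(4s+4)/(s^2(s+4))$ and $M_+=(s+1)/(s^2(s+3))$ simulated in \cite{MHS} satisfy the assumption with $\rho=3^{1/4}$.

The positive constants $c,C$ and those in $O(\cdot)$ depend only on $M_\pm$ and, in the constructions, on parameters fixed before $N\to\infty$.

\subsection{Wave transfer function and end absorbers}

The wave transfer function $G_i(s)$ is the root of $G+G^{-1}=2+1/M_i$ with $|G|<1$. It is analytic on the closed right half-plane (CRHP). Indeed, $1/M_i\notin(-\infty,0]$ there for $s\ne0$, and near the origin $G_i=e^{-g}$ with $2\sinh(g/2)=z_is\sqrt{1+O(s)}$. In particular $G_i=1-z_is+O(s^2)$.

We consider three configurations, numbered by how many of the end absorbers of \cite{MHS} they use:
\[
\begin{array}{lll}
0: & X_0=\Xr, & X_{N+1}=X_N,\\
1: & X_0=\Xr, & X_{N+1}=G_NX_N,\\
2: & X_0=\Xr+G_1(X_1-G_1\Xr), & X_{N+1}=G_NX_N.
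\end{array}
\]
With $f_k=(X_k-X_{k+1})/s$ and $Z_k=1/(sM_k)$, the model becomes a recursion for $v_k=(X_k,f_k)^T$,
\begin{equation}
X_k=X_{k-1}-sf_{k-1},\qquad f_k=f_{k-1}-Z_kX_k,\qquad Z_k=z_k^2s+O(s^2). \label{eq:rec}
\end{equation}
A free end means $f_N=0$. For small $s$, the absorbers on the last and the first agent give, respectively,
\begin{equation}
f_N=(z_N+O(s))X_N,\qquad \Xr=\tfrac12(X_0+f_0/z_1)+O(|s||v_0|). \label{eq:ends}
\end{equation}

\subsection{Peak of the step response}

Let $T_i=X_i/\Xr$, and let $x_i(t)$ be its unit-step response. As in \cite{MHS}, a family of systems is \emph{$L_2$ string stable} if $\|T_i\|_\infty$ is bounded independently of $i$ and $N$.

\begin{defn}
The \emph{worst peak} $\Pi_k(N)$ is the supremum of $|x_i(t)|$ in configuration $k$ over all orderings of $N$ agents, all $i\le N$ and all $t\ge0$.
\end{defn}

\section{Growth of the worst peak}

\begin{thm}\label{thm:upper}
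For every $N$,
\[
\Pi_0(N)\le\frac{\rho}{\pi}\ln N+C,\qquad \max\{\Pi_1(N),\Pi_2(N)\}\le\frac{\rho}{\sqrt2\,\pi}\ln N+C .
\]
\end{thm}

\begin{thm}\label{thm:sharp}
As $N\to\infty$,
\[
\frac{\Pi_0(N)}{\ln N}\to\frac{\rho}{\pi},\qquad \frac{\Pi_1(N)}{\ln N}\to\frac{\rho}{\sqrt2\,\pi}.
\]
\end{thm}

The limits do not vanish as $z_+/z_-\to1$. Any fixed mismatch, however small, therefore produces logarithmic growth at a rate bounded away from zero. The free-end absorber gains a factor $\sqrt2$, and the next theorem says that nothing more can be gained at that agent.

\begin{thm}\label{thm:any}
For every $N$ there is an ordering with the following property. Let $x_0$ be the unit step, let the agents $1,\dots,N-1$ obey \eqref{eq:model}, and let $x_N(t)$, $t\ge0$, be an arbitrary locally bounded measurable signal. Then
\[
\max_{1\le i\le N}\ \sup_{t\ge0}|x_i(t)|\ge\Big(\frac{\rho}{\sqrt2\,\pi}-o(1)\Big)\ln N,
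\]
where $o(1)$ does not depend on $x_N$.
\end{thm}

\begin{thm}\label{thm:both}
For every $\delta>0$ there is a sequence of orderings which, in configuration 2, is $L_2$ string stable and satisfies $\sup_tx_N(t)\ge(1-\delta)\frac{\rho}{e\pi}\ln N$ for all large $N$.
\end{thm}

Theorems~\ref{thm:sharp}--\ref{thm:both} are the subject of Section~\ref{sec:worst}. Theorem~\ref{thm:upper} follows from a lemma, proved in \ref{app:freq}, which limits the contribution of each frequency band. Put $\vartheta=1$ in configuration 0 and $\vartheta=1/\sqrt2$ otherwise. Put $g_i(\omega)=2|\im T_i(\jj\omega)|$ in configurations 0 and 1, and $g_i(\omega)=|T_i(\jj\omega)|$ in configuration 2.

\begin{lem}\label{lem:freq}
Each $T_i$ is analytic on the CRHP and is $O(1/|s|)$ at infinity. Uniformly in $N$, $i$ and the ordering:
\begin{enumerate}
\item[(a)] $|T_i(s)-T_i(0)|\le CN|s|$ for $|s|\le c/N$, and $0\le T_i(\lambda)\le2$ for $\lambda\ge0$;
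\item[(b)] $\int_{\omega_1}^{\omega_2}g_i\,\dd\omega/\omega\le2\vartheta\rho\ln(\omega_2/\omega_1)+C$ for $0<\omega_1\le\omega_2\le1$;
\item[(c)] $|T_i(\jj\omega)|\le C/\omega$ for $\omega>0$, and $\big|\int_{\omega_2}^\infty T_i(\jj\omega)e^{\pm\jj\omega t}\,\dd\omega/\omega\big|\le C+C/(t\omega_2^2)$ for $0<\omega_2\le1$, $t>0$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Laplace inversion gives the first of the formulas
\begin{equation}
x_i(t)=\frac{T_i(0)}2+\frac1\pi\int_0^\infty\im\big(T_ie^{\jj\omega t}\big)\dlog
=T_i(0)+\frac2\pi\int_0^\infty\im T_i\,\cos\omega t\,\dlog, \label{eq:inv}
\end{equation}
and adding $x_i(-t)=0$ gives the second. We use the first in configuration 2 and the second otherwise. The integrand, with its prefactor, is then at most $g_i/(\pi\omega)$ in modulus. If $t\ge z_-N$, the frequencies outside $[c/N,N^{-1/2}]$ contribute $O(1)$ by (a) and (c). The claim follows from (b).

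If $0<t<z_-N$, let $\lambda=\min(1,1/t)$. The frequencies above $\sqrt\lambda$ contribute $O(1)$ by (c), and those in $[\lambda,\sqrt\lambda]$ contribute at most $(\vartheta\rho/\pi)\ln N+C$. By (b), $g_i/\omega$ has a bounded integral over each octave in $(0,1]$. Below $\lambda$ we may therefore replace $t$ by $0$ at a cost $O(1)$. For the same reason, and by (c),
\[
\int_0^\lambda\im T_i\,\dlog=\int_0^\infty\frac{\lambda^2\im T_i}{\lambda^2+\omega^2}\dlog+O(1)=\frac\pi2\big(T_i(\lambda)-T_i(0)\big)+O(1).
\]
The last equality is the Laplace transform of \eqref{eq:inv}. The result is $O(1)$ by (a).
\end{proof}

\section{Waves in a long path graph}

To attain the bound, almost all frequencies between $1/N$ and $N^{-1/2}$ must arrive at one agent with aligned phases. We use the scales
\[
\ell=\ln N,\qquad \Lambda=e^{\sqrt\ell},\qquad P=N/\Lambda,\qquad \theta=\omega P,\qquad \band=[\Lambda^2/N,\ N^{-1/2}/\Lambda].
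\]
A quantity is \emph{moderate} if it is $O(\ell^C)$, and \emph{negligible} if it is $O(\ell^C/\Lambda)$. On $\band$, the numbers $\omega$, $N\omega^2$ and $1/\theta$ are negligible. All estimates on $\band$ are uniform in $\omega$.

By Lemma~\ref{lem:freq}, for $t\ge z_-N$ the integral used in \eqref{eq:inv} may be restricted to $\band$ at a cost $O(\sqrt\ell)$. Moreover, a bounded $\pi$-periodic function $\phi$ with mean $\langle\phi\rangle$ satisfies
\begin{equation}
\int_\band\phi(\theta)\dlog=\Big(\frac{\langle\phi\rangle}2+o(1)\|\phi\|_\infty\Big)\ell . \label{eq:mean}
\end{equation}

\subsection{Continuous profiles}

\begin{defn}
A \emph{profile} is a piecewise $C^1$ function $z:[0,\Theta]\to[z_-,z_+]$, possibly with jumps, such that $y(\tau)=\int_0^\tau\dd\tau'/z(\tau')$ satisfies $y(\Theta)=N$. Its \emph{propagators} are the transition matrices, between any two points and in either direction, of
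\begin{equation}
u'=-sf/z,\qquad f'=-szu. \label{eq:cont}
\end{equation}
\end{defn}

Here $\tau$ is the travel time and $y$ plays the role of the agent index. Two types of agents suffice to imitate any profile.

\begin{lem}\label{lem:real}
For each profile there is an ordering, starting with $+$ and ending with $-$, with the following property. If $|s|\le c$ and all propagators have norm at most $\mu$, then the matrix taking $v_k$ to $v_l$ differs from the propagator from $y=k$ to $y=l$ by at most
\[
C\mu^2\big(|s|+|k-l||s|^2\big)\exp\big(C\mu|k-l||s|^2\big).
\]
\end{lem}

\begin{proof}
Let $m_k=\int_{k-1}^kz^2\,\dd y$ and $\Delta_k=\sum_{l\le k}(z_l^2-m_l)$. For $k<N$, give agent $k$ the type $+$ exactly when $\Delta_{k-1}\le0$. Give agent $N$ the type $-$. Then $|\Delta_k|\le2z_+^2$. By \eqref{eq:rec}, the vector $\tilde v_k=(X_k,f_k+s\Delta_kX_k)^T$ obeys
\[
\tilde v_k=\Big[I-s\begin{pmatrix}0&1\\m_k&0\end{pmatrix}+O(s^2)\Big]\tilde v_{k-1}.
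\]
The propagator from $y=k-1$ to $y=k$ has the same form. Expanding in the $O(s^2)$ differences shows that the products over $|k-l|$ steps, in either direction, differ by at most $\mu((1+C\mu|s|^2)^{|k-l|}-1)$. Finally, $\tilde v_k=(I+O(s))v_k$.
\end{proof}

From now on, each profile stands for the ordering given by Lemma~\ref{lem:real}.

\subsection{Weak reflectors}

The forward and backward waves are $a,b=(z^{1/2}u\pm z^{-1/2}f)/2$. Away from jumps,
\[
a'=-sa+qb,\qquad b'=sb+qa,\qquad q=z'/(2z).
\]
For $\re s\ge0$, the propagators have norm at most $C\exp(\Theta\re s+\frac12\operatorname{Var}\ln z)$, where the total variation includes the jumps.

Let $s=\jj\omega$. For a piece of a profile, the map taking $(e^{s\tau}a,e^{-s\tau}b)$ from its right end to its left end has the form
\[
S=\begin{pmatrix}A&\bar B\\B&\bar A\end{pmatrix},\qquad |A|^2-|B|^2=1.
\]
Thus $A$ and $B$ are the incident and reflected waves for a unit transmitted wave. The matrices of consecutive pieces multiply from left to right. Shifting a piece by $d$ multiplies $B$ by $e^{-2\jj\omega d}$, and replacing $q$ by $-q$ changes the sign of $B$. For a piece without jumps and with $\|q\|_1\le1$, Picard iteration gives
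\begin{equation}
B=-\hat q+O(\|q\|_1^3),\qquad A=1+\iint_{\tau<\tau'}q(\tau)q(\tau')e^{-2\jj\omega(\tau'-\tau)}\dd\tau\,\dd\tau'+O(\|q\|_1^4), \label{eq:born}
\end{equation}
where $\hat q=\int qe^{-2\jj\omega\tau}\dd\tau$.

A \emph{taper} is a piece of length $P$ with constant $q$. One integration by parts gives $S=I+O(1/\theta)$, so on $\band$ a taper changes the level of $z$ with negligible scattering.

We also need the shapes $h_0=1/2$ on $|\tau|\le1$ and $h_1=1/(\pi\tau)$ on $1\le|\tau|\le P/2$, both zero elsewhere. Their transforms are
\begin{equation}
\hat h_0=\frac{\sin2\omega}{2\omega},\qquad \hat h_1=-\frac{2\jj}\pi\int_{2\omega}^{\theta}\frac{\sin x}x\,\dd x. \label{eq:h}
\end{equation}
They have modulus at most $2$ for all $\omega$. On $\band$ they differ negligibly from $1$ and $-\jj$. Also $\|h_1\|_1=O(\ell)$.

\subsection{Repeated echoes}

Let $n$ be an even integer nearest to $\ell^4$. Consider a profile made of a \emph{head}, a constant stretch and a \emph{tail}. Suppose that the head and the tail have lengths at most a moderate multiple of $P$, and that $\operatorname{Var}\ln z=O(\ln\ell)$. The length of the stretch is fixed by $y(\Theta)=N$. Choose a reference point $\tau=d$ in the tail and put $w=e^{-2sd}$.

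Let $u_+$ be the first component of the solution of \eqref{eq:cont} with $(a,b)=(e^{-s\tau},0)$ in the stretch. At $\tau=\Theta$ impose $f=0$ in configuration 0 and $f=z_-u$ in configuration 1. Define the reflection $R$ of the tail by writing a solution with this end condition as $(a,b)=(e^{-s\tau},Rwe^{s\tau})$ in the stretch. For $s=\jj\omega$, the gain of one round trip, without its delay, is
\[
\Gamma=-R\,\overline{u_+(0)}\big/u_+(0).
\]
The next lemma, proved in \ref{app:echo}, isolates the wave that has made $n$ round trips.

\begin{lem}\label{lem:echo}
(a) In configuration 0, with an empty tail and $d=\Theta$,
\[
x_N\big((2n+1)d\big)=\frac2\pi\int_\band\im\frac{\Gamma^n}{\sqrt{z(\Theta)}\,u_+(0)}\dlog+o(\ell).
\]
(b) In configuration 1, let $\tau$ lie in the head, let $i\ge1$ be an integer nearest to $y(\tau)$, and put $T^0=u_+(\tau)/u_+(0)$. For a moderate integer $D\ge0$,
\[
x_i(2nd+2DP)=\frac2\pi\int_\band\im T^0\,\re\big(e^{2\jj D\theta}\Gamma^n\big)\dlog+o(\ell).
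\]
\end{lem}

\section{Worst-case orderings}\label{sec:worst}

\subsection{No absorber}

A monotone profile is enough. It turns the phase slightly at each round trip, by the same angle at all frequencies in $\band$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp} for $\Pi_0$]
Let $z=z_+$ on $[0,1]$ and $q=-1/(2n\tau)$ on $[1,P]$. Complete the head by a taper down to $z_-$. The tail is empty, so $R=1$. By \eqref{eq:born}, on $\band$,
\[
\sqrt{z_+}\,u_+(0)=A+B=1+\frac1{2n}\int_1^P\frac{e^{-2\jj\omega\tau}}\tau\,\dd\tau+O(\ell^2/n^2).
\]
This number has modulus $1+o(1)$ and argument $-\pi/(4n)+o(1/n)$. Since $n$ is even, $\Gamma^n=\jj+o(1)$. Lemma~\ref{lem:echo}(a) gives $x_N((2n+1)\Theta)=(\rho/\pi+o(1))\ell$, which matches Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Free-end absorber}\label{sec:free}

Now the end no longer reflects. We hide it behind a mirror made of the agents themselves, and we observe an interior agent.

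Fix $\chi>1$ with $\chi^2z_-<z_+$, and put $z_0=\chi z_-$. A \emph{word} is a finite sequence of letters $\xi\in\{1/\chi,1,\chi\}$. Each letter stands for a layer of length $P$ with $z=z_0\xi$. For $s=\jj\omega$, the layer advances the vector $(u,-\jj f/z_0)^T$ by the real matrix
\[
\cM_\xi=\begin{pmatrix}\cos\theta&\xi^{-1}\sin\theta\\-\xi\sin\theta&\cos\theta\end{pmatrix}.
\]
Let $\cM_W$ be the corresponding product for a word $W$, and let $V^{\rm r}$ be the word $V$ reversed. Take a non-zero solution in $VV^{\rm r}$ with $f=z_0u$ at the right end, and let $T_V(\theta)$ be the ratio of $u$ at the midpoint to $u$ at the left end. If $V$ has even length, $T_V$ is $\pi$-periodic. The following is proved in \ref{app:words}.

\begin{lem}\label{lem:words}
Let $\delta>0$.
(a) Some word $V$ of even length, beginning with the letter $1$, has $\langle|\im T_V|\rangle\ge(1-\delta)/\sqrt2$.
(b) Some word $W$ has $|\operatorname{tr}\cM_W|>2$ outside a set of $\theta$ of relative measure at most $\delta$.
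\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} for $\Pi_1$]
\emph{Head.} Fix a small $\delta$ and take $V$ from Lemma~\ref{lem:words}(a). The head is $VV^{\rm r}$ with its first layer replaced by a taper from $z_+$ to $z_0$. The stretch has the level $z_0$. Let $\tau$ be the midpoint of the head. Up to negligible errors, $T^0=\rho\chi^{-1/2}T_V(\theta)$, and $-\overline{u_+(0)}/u_+(0)$ equals a fixed smooth $\pi$-periodic function $\gamma(\theta)$ of modulus one.

\emph{Mirror.} Since $T_V$ is bounded, Lemma~\ref{lem:words}(b) provides a word $W$ and a finite union $\cE$ of closed intervals modulo $\pi$ such that
\[
|\operatorname{tr}\cM_W|>2\ \text{ and }\ \im T_V\ne0\ \text{ on }\cE,\qquad \langle|\im T_V|\,1_{\cE^c}\rangle\le\delta.
\]
The tail ends with $\lceil C_1\ln n\rceil$ copies of $W$, which start at $\tau=d$. On $\cE$, the matrix $\cM_W^{-1}$ has real eigenvectors and is uniformly hyperbolic. The end vector $(1,-\jj/\chi)^T$ is not a multiple of a real vector. Under the powers of $\cM_W^{-1}$, its direction therefore converges to the real expanding direction, exponentially and uniformly on $\cE$. For $C_1$ large, the mirror has the reflection $R_\infty(\theta)+O(n^{-2})$ on $\cE$. Here $R_\infty$ is smooth, $\pi$-periodic, independent of $N$ and of modulus one. Put $\Gamma_0=\gamma R_\infty$.

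\emph{Required phase correction.} The phase of $\Gamma_0^n$ varies rapidly. We align it by changing the phase of each round trip by $O(1/n)$. The Taylor polynomials $Q(\Omega)=\sum_{k=1}^{k_0}c_k\Omega^k$ of $-2\ln(1+\Omega)$ satisfy $\im Q(e^{\jj\varphi})\to-\varphi$ in $L_2(-\pi,\pi)$. Fix one with
\begin{equation}
\frac1{2\pi}\int_{-\pi}^\pi\cos\big(\varphi+\im Q(e^{\jj\varphi})\big)\,\dd\varphi\ge1-\delta. \label{eq:saw}
\end{equation}
On $\cE$ let $\epsilon=\operatorname{sign}\im T_V$, and put
\[
D=\lceil n^{6/5}\rceil,\qquad \Omega=\epsilon\,e^{2\jj D\theta}\,\Gamma_0^n .
\]
For $k\le k_0$, extend $R_\infty(\epsilon\Gamma_0^n)^k$ from $\cE$ to a $\pi$-periodic function of modulus at most one and with Lipschitz constant $O(n)$. Its Fej\'er mean $p_k$, of degree $D-1$ in $e^{\pm2\jj\theta}$, approximates it uniformly within $O(n\ln D/D)=o(1)$. Define
\[
r(\theta)=\frac1{2n}\sum_{k=1}^{k_0}c_kp_k(\theta)e^{2\jj kD\theta}=\sum_{m=1}^{(k_0+1)D}r_me^{2\jj m\theta}.
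\]
Then $2nr\bar R_\infty=Q(\Omega)+o(1)$ on $\cE$. Also $\|r\|_\infty=O(1/n)$, so $\sum|r_m|^2=O(n^{-2})$ and $\sum|r_m|=O(n^{-2/5})$.

\emph{Corrector.} In front of the mirror, place the shapes
\[
q=-(\re r_m)h_0+(\im r_m)h_1,\quad\text{centred at } d-mP,\qquad 1\le m\le(k_0+1)D.
\]
Precede them by a taper, chosen so that they end at the level $z_0$. This completes the tail. These pieces have total $\|q\|_1=O(\ell n^{-2/5})=o(1)$. Hence $z$ stays in $[z_-,z_+]$, and Lemma~\ref{lem:echo} applies.

Take $d$ as the origin. By \eqref{eq:born} and \eqref{eq:h}, the $m$th shape has $A=1$ and $B=r_me^{2\jj m\theta}$, up to $O(\ell^2|r_m|^2)$ and a negligible term. These errors sum to $o(1/n)$. Expand the product of the matrices in the $r_m$. The terms of order at least three sum to $O(n^{-6/5})$. The second-order term is diagonal, and its entries are the positive- and negative-frequency parts of the trigonometric polynomial $|r|^2$. By the $L_1$ bound for the Dirichlet kernel, they are $O(n^{-2}\ln D)$. The corrector thus has $A=1+o(1/n)$ and $B=r+o(1/n)$. On $\cE$ this gives
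\[
R=\frac{r+R_\infty}{1+\bar rR_\infty}+o(1/n)=R_\infty e^{2\jj\im(r\bar R_\infty)+o(1/n)},\qquad \Gamma^n=\Gamma_0^ne^{\jj\im Q(\Omega)}+o(1).
\]

\emph{Peak.} On $\cE$, the integrand in Lemma~\ref{lem:echo}(b) equals
\[
\rho\chi^{-1/2}|\im T_V|\,\re\big(\Omega e^{\jj\im Q(\Omega)}\big)+o(1).
\]
Off $\cE$ it is at least $-\rho\chi^{-1/2}|\im T_V|-o(1)$, because $|\Gamma|\le1$. The argument of $\Omega$ has the derivative $2D+O(n)=2D(1+o(1))$, so it becomes equidistributed on every fixed subinterval of $\cE$. By \eqref{eq:mean} and \eqref{eq:saw},
\begin{equation}
x_i(2nd+2DP)\ge\frac{\rho}{\pi\sqrt\chi}\Big(\frac1{\sqrt2}-4\delta-o(1)\Big)\ell. \label{eq:peak}
\end{equation}
Letting $\delta\to0$ and $\chi\to1$ matches Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Arbitrary controller on the last agent}

A shorter copy of the last construction has the same leading term. Its peak occurs before the last agent can interfere.

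\begin{proof}[Proof of Theorem~\ref{thm:any}]
Take the ordering of Section~\ref{sec:free} for $N'=\lfloor N/\ell^5\rfloor$ agents, and append $N-N'$ agents of type $-$. Let $\tilde x_k$ be the step responses of this longer system in configuration 1. They satisfy $\tilde X_{k+1}=G_-\tilde X_k$ for $k\ge N'$, so the first $N'$ agents respond as in the short system. Since $\ln N'\sim\ell$, some $\tilde x_i(t_*)$ satisfies \eqref{eq:peak}, with $i\le N'$ and $t_*=O(N'\ell^4)=o(N)$.

The differences $e_k=x_k-\tilde x_k$ satisfy $e_0=0$ and, for $1\le k<N$, $e_k=\frac{M_k}{1+2M_k}(e_{k-1}+e_{k+1})$. Choose $\sigma_0>0$ so that $|M_\pm/(1+2M_\pm)|\le\min(1/3,C/|s|)$ for $\re s\ge\sigma_0$. By induction on $k$, the transfer function from $e_{k+1}$ to $e_k$ is at most $\min(1/2,2C/|s|)$ in modulus there. Plancherel's theorem and the Cauchy--Schwarz inequality give
\[
|e_i(t_*)|\le Ce^{\sigma_0t_*}2^{N'-N}\sup_t|e_N(t)|.
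\]
If $\sup|x_N|>\rho\ell$, there is nothing to prove. Otherwise $\sup|e_N|=O(\ell)$ by Theorem~\ref{thm:upper}, and $x_i(t_*)=\tilde x_i(t_*)+o(1)$. It remains to let $\delta\to0$ and $\chi\to1$ slowly enough with $N$.
\end{proof}

\subsection{Absorbers on both ends}

In configuration 2 the first agent does not reflect either. The phase shift is then accumulated in a single passage through many weak reflectors. Their signs follow the Golay--Rudin--Shapiro pattern \cite{Rudin}, which prevents a resonance at any frequency and so preserves string stability. The proof of Theorem~\ref{thm:both} is in \ref{app:both}.

\subsection{Discussion}

The growth is due to the interior reflections. If all reflections are cancelled, as the controllers of \cite{MHS} are designed to do, then $T_i=G_+^kG_-^{i-k}$, and the step response is bounded uniformly. Indeed, for $0\le\omega\le1$ we have $G_\pm(\jj\omega)=\exp(-\jj z_\pm\omega+O(\omega^2))$ and $|G_\pm|\le e^{-c\omega^2}$, while $|G_\pm|\le\min(1,C/\omega)$ for all $\omega>0$. In \eqref{eq:inv}, the frequencies above $i^{-1/2}$ contribute $O(1)$. Below $i^{-1/2}$, replacing $T_i$ by a pure delay costs $O(1)$ and leaves a bounded sine integral.

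The lower bounds are asymptotic, and the constructions need very large $N$. They do not describe typical orderings. Theorem~\ref{thm:any} does not cover a redesign of the first agent, which could smooth the reference before it enters the system.

\section{Conclusion}

Under Assumption~\ref{ass}, the DC gains of one soft boundary determine the leading term of the worst step response of the whole path graph. It is $(\rho/\pi)\ln N$ without absorbers. The free-end absorber divides it by $\sqrt2$, and this is the most that any controller of the last agent can achieve. A second end absorber does not remove the growth, even for string-stable orderings. In that configuration we have only located the constant between $\rho/(e\pi)$ and $\rho/(\sqrt2\pi)$, and its exact value remains open.

\appendix

\section{Proof of Lemma~\ref{lem:freq}}\label{app:freq}

Let $L$ be the Laplacian of the path and $e_k$ the coordinate vectors. The system reads $KX=F\Xr e_1$, where
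\[
K=L+\operatorname{diag}(1/M_k)+E_1e_1e_1^T+E_Ne_Ne_N^T .
\]
Without absorbers, $E_1=F=1$ and $E_N=0$. The absorbers change these to $E_1=1-G_1$, $F=1-G_1^2$ and $E_N=1-G_N$. From $1/M=(1-G)^2/G$ we get
\[
1-G=\frac{|1-G|^2+|G|^2/M}{1-|G|^2}.
\]
Hence $(1-G_k)/s$, like $Z_k$, has positive real part in the CRHP for $s\neq0$. So $K/s$ has a positive definite Hermitian part there. The symmetric matrix $Y=K^{-1}$ exists, each $sY_{kk}$ is positive real, and $T_i=FY_{i1}$.

For large $|s|$ we have $|1/M_k|\ge c|s|$, which gives $T_i=O(1/|s|)$ uniformly. On the imaginary axis $\im K=\operatorname{diag}(\eta_k)$ with $\eta_k\ge\im(1/M_k)>0$, and $\|Y\|\le1/\min\eta_k$. Together these show $|T_i(\jj\omega)|\le C/\omega$ for $\omega\ge1$.

(a) Normalize $X_N=1$ and let $|s|\le c/N$. By \eqref{eq:rec} and \eqref{eq:ends}, $X_i=1+O(N|s|)$, and $\Xr$ is within $O(N|s|)$ of $1$ or of $(1+z_N/z_1)/2$. This gives analyticity at the origin and the first claim. For $\lambda>0$, the matrix $K(\lambda)$ is positive definite with non-positive off-diagonal entries, so $Y(\lambda)\ge0$ entrywise. From $K\mathbf 1\ge E_1e_1$ we obtain $0\le T_i\le F/E_1\le2$.

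(b) We begin with a general estimate. If $\Phi$ is positive real and $\Phi(\lambda)\le\alpha+C\lambda$ for $0<\lambda\le1$, then
\begin{equation}
\int_{\omega_1}^{\omega_2}\re\Phi(\jj\omega)\dlog\le\alpha\ln\frac{\omega_2}{\omega_1}+C,\qquad 0<\omega_1\le\omega_2\le1. \label{eq:pr}
\end{equation}
Indeed, the Poisson representation gives $\Phi(\lambda)\ge\frac2\pi\int_0^\infty\frac{\lambda}{\lambda^2+\omega^2}\re\Phi(\jj\omega)\,\dd\omega$. So the left side of \eqref{eq:pr} is bounded on each octave. Integrating the same inequality against $\dd\lambda/\lambda$ over $[\omega_1,\omega_2]$ gives $\re\Phi(\jj\omega)/\omega$ a non-negative weight that is at least $1-\omega/\omega_2-\omega_1/\omega$. The two subtracted terms cost $O(1)$ by the octave bound.

On the positive real axis, $K$ increases in the semidefinite order with each $1/M_k$, with $E_1$ and with $E_N$. We may thus compare with identical agents. For these, $Y_{ii}=G/(1-G^2)$ with both absorbers, and $Y_{ii}=G(1+G^{2(N-i)+1})/(1-G^2)$ with only the first one. In configuration 1 they have $Y_{11}=G$. For $0<\lambda\le1$ it follows that
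\[
\lambda Y_{ii}(\lambda)\le\vartheta^2/z_-+C\lambda,\qquad\text{and, in configurations 0 and 1,}\qquad (1-Y_{11}(\lambda))/\lambda\le z_++C\lambda .
\]
In configurations 0 and 1 the function $(1-Y_{11})/s$ is also positive real, because summation by parts with $\Xr=1$ gives
\[
1-Y_{11}=\sum_{k=1}^N\big(|X_{k-1}-X_k|^2+|X_k|^2/M_k\big)+E_N|X_N|^2 .
\]
Thus \eqref{eq:pr} holds for $p_i=-\omega\im Y_{ii}$ with $\alpha=\vartheta^2/z_-$. In configurations 0 and 1 it holds also for $p_0=p_1/\omega^2$ with $\alpha=z_+$.

On the imaginary axis,
\begin{equation}
-\im Y_{il}=\sum_k\eta_k\bar Y_{ki}Y_{kl}. \label{eq:gram}
\end{equation}
In configurations 0 and 1, this gives $|\im T_i|\le\sqrt{p_ip_0}$. In configuration 2, it gives $p_i\ge\omega\im(1-G_1)|Y_{i1}|^2$, so
\[
|T_i|^2\le\frac{|1-G_1^2|^2}{\omega\im(1-G_1)}\,p_i\le(4z_++C\omega)\,p_i,\qquad 0<\omega\le1.
\]
In both cases (b) follows from \eqref{eq:pr} and the Cauchy--Schwarz inequality.

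(c) Let $0<\omega\le1$. The derivative $K'$ is diagonal. We have $|K_{kk}'|\le C\omega$ and $\eta_k\ge c\omega^3$ at an ordinary agent, and $|K_{kk}'|\le C$ and $\eta_k\ge c\omega$ at an absorber. So $|K_{kk}'|\le C\eta_k/\omega^2$. From $Y'=-YK'Y$ and \eqref{eq:gram} we get $|Y_{i1}'|\le C\omega^{-3}\sqrt{p_ip_1}$. Therefore $\omega^2|T_i'|$ is at most $C\sqrt{p_ip_0}$ in configurations 0 and 1, and at most $C(\sqrt{p_i}+\sqrt{p_ip_1})$ in configuration 2.

Summing over octaves with \eqref{eq:pr} gives $\int_\omega^1|T_i'|\le C/\omega$, and hence $|T_i(\jj\omega)|\le C/\omega$. The maximum modulus and the total variation of $T_i/\omega$ on $[\omega_2,1]$ are then $O(\omega_2^{-2})$. Integration by parts bounds the integral over $[\omega_2,1]$ by $C/(t\omega_2^2)$. The integral over $[1,\infty)$ is $O(1)$. \qed

\section{Proof of Lemma~\ref{lem:echo}}\label{app:echo}

Both times exceed $z_-N$ for large $N$, so
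\begin{equation}
x_i(t)=\frac2\pi\im\int_{\jj\band}T_i(s)\cosh(st)\,\frac{\dd s}s+o(\ell). \label{eq:cosh}
\end{equation}
Consider the strip $0\le\re s\le1/(nd)$, $\im s=\omega\in\band$. In it, $\cosh(st)$ is bounded and all propagators are moderate, so the errors in Lemma~\ref{lem:real} and in \eqref{eq:ends} are negligible. Propagators within the head or the tail change negligibly when $s$ changes by $O(1/N)$.

On the imaginary axis, $\re(f\bar u)=|a|^2-|b|^2$ does not depend on $\tau$. This gives $|\Gamma|=|R|\le1$ and shows that $1/u_+(0)$ is moderate. The solution with $(a,b)=(0,e^{\jj\omega\tau})$ in the stretch has the first component $\bar u_+$. So the solution satisfying the end condition has $u=u_++Rw\bar u_+$ in the head. In the strip this remains true up to a negligible error if $w$ is evaluated at $s$ and the other quantities at $\jj\omega$. Consequently, wherever $|1-\Gamma w|\ge1/n$, the transfer function differs negligibly from
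\begin{equation}
\frac{2e^{-sd}}{\sqrt{z(\Theta)}\,u_+(0)\,(1-\Gamma w)}\quad\text{in case (a)},\qquad \frac{T^0-\overline{T^0}\,\Gamma w}{1-\Gamma w}\quad\text{in case (b)}. \label{eq:geom}
\end{equation}

Move each endpoint of $\band$ inwards by at most $\pi/d$ so that $\re(\Gamma w)\le1/2$ there. By Lemma~\ref{lem:freq}(b) this changes \eqref{eq:cosh} by $O(1)$. Then shift the contour to $\re s=1/(nd)$. On the two horizontal segments $|1-\Gamma w|\ge1/2$, and their contribution is negligible. On the new line $|w|=e^{-2/n}$, so \eqref{eq:geom} applies throughout.

While $\omega$ increases by $\pi/d$, the variable $w$ runs once around its circle. The quantities $u_+$, $\Gamma$ and $e^{2DPs}$ change negligibly, and $\dd s/s$ equals $\dd\omega/\omega$ with $\omega$ frozen, up to a negligible relative error. We may therefore replace the integrand by its mean over the circle.

In case (a), $2e^{-sd}\cosh(st)=w^{-n}+w^{n+1}$, and the mean is $\Gamma^n/(\sqrt{z(\Theta)}\,u_+(0))$. In case (b), $2\cosh(st)=e^{2DPs}w^{-n}+e^{-2DPs}w^n$. The coefficient of $w^n$ in \eqref{eq:geom} is $2\jj\,\Gamma^n\im T^0$, so the mean is $\jj\,e^{2\jj D\theta}\Gamma^n\im T^0$ up to a negligible term. Substitution in \eqref{eq:cosh} proves both formulas. \qed

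\section{Proof of Lemma~\ref{lem:words}}\label{app:words}

For a word $U$ beginning with the letter $1$, put $\nu_U(\theta)=|\cM_U(0,1)^T|^{-2}$. This is a Bernstein--Szeg\H{o} weight \cite{Simon}. Appending letters $1$ does not change it, since $\cM_1$ is a rotation.

\emph{Basic properties.} Let $(u,\tilde f)$, where $\tilde f=-\jj f/z_0$, be the solution equal to $(1,-\jj)$ at the right end of $U$. Constancy of the Wronskian gives $|u(0)|^{-2}=\nu_U$ and $\im(\tilde f\bar u)=-1$. Hence
\begin{equation}
\im\big[(u,\tilde f)/u(0)\big]\ \text{ is the real solution starting from }\ (0,-\nu_U). \label{eq:imag}
\end{equation}
Let $R_k=b/a$ at the left end of the $k$th layer. With $\zeta=e^{-2\jj\theta}$,
\[
R_k=\zeta\,\frac{\varrho_k+R_{k+1}}{1+\varrho_kR_{k+1}},\qquad \varrho_k=\frac{\xi_k-\xi_{k+1}}{\xi_k+\xi_{k+1}},\qquad \nu_U=\re\frac{1-R_1}{1+R_1},
\]
where $\xi_k=1$ and $R_k=0$ beyond the word. So $R_1$ is analytic with $|R_1|<1$ for $|\zeta|\le1$, and it vanishes at $\zeta=0$. It follows that $\langle\nu_U\rangle=1$, and that the Fourier coefficients of $\nu_U$ of order less than $k$ in $\zeta^{\pm1}$ depend only on the first $k$ letters.

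\emph{Concentration.} We show that $\inf_U\langle\sqrt{\nu_U}\rangle=0$, using sparse layers as in Pearson's construction \cite{Pearson}. Let $\psi(\theta)$ be the mean of $|\cM_\chi e|^{-1}$ over the real unit vectors $e$. The mean of $|\cM_\chi e|^{-2}$ is one, because $\cM_\chi$ preserves area. Thus $\psi\le1$, and $\psi<1$ when $\sin\theta\ne0$, since $\cM_\chi$ is then not orthogonal. Let $U_k$ be $U$ followed by $k$ letters $1$ and one letter $\chi$. The angle $k\theta$ equidistributes, so $\langle\phi\sqrt{\nu_{U_k}}\rangle\to\langle\phi\psi\sqrt{\nu_U}\rangle$ for each continuous $\pi$-periodic $\phi$. Using $\phi=1,\psi,\psi^2,\dots$ gives $\inf_U\langle\sqrt{\nu_U}\rangle\le\langle\psi^l\rangle$ for all $l$, and the right side tends to zero.

Fix a word $U_0$ with $\langle\sqrt{\nu_{U_0}}\rangle<\delta/2$.

(a) Choose a real trigonometric polynomial $p$ in $\zeta^{\pm1}$ with $1/2\le p\sqrt{\nu_{U_0}}\le2$. Append letters $1$ to $U_0$ until it is longer than the degree of $p$. Every word $U$ that begins with $U_0$ then satisfies
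\[
\langle\sqrt{\nu_U}\rangle^2\le\langle p\,\nu_U\rangle\langle1/p\rangle=\langle p\,\nu_{U_0}\rangle\langle1/p\rangle\le\delta^2 .
\]
Reversing a word exchanges the diagonal entries of its matrix. Reversing it and inverting its letters exchanges the off-diagonal entries and changes their signs. Both statements hold for one letter, and both matrix operations reverse products. Let $V$ be $U_0$ followed by its reversed and inverted copy. Then
\[
\cM_V=\begin{pmatrix}m_1&m\\-m&m_2\end{pmatrix},\qquad \cM_{V^{\rm r}}=\begin{pmatrix}m_2&m\\-m&m_1\end{pmatrix},\qquad m_1m_2+m^2=1 .
\]
For $U=VV^{\rm r}$, the second component of $\cM_U(0,1)^T=\cM_{V^{\rm r}}\cM_V(0,1)^T$ is $1-2m^2$. Hence $\sqrt2|m|\ge1-|1-2m^2|\ge1-\nu_U^{-1/2}$. By \eqref{eq:imag}, $\im T_V=-\nu_Um$, and so
\[
\sqrt2\,\langle|\im T_V|\rangle\ge\langle\nu_U\rangle-\langle\sqrt{\nu_U}\rangle\ge1-\delta .
\]

(b) Let $W$ be $U_0$ followed by $k$ letters $1$. Then $\operatorname{tr}\cM_W=\alpha(\theta)\cos(k\theta+\varphi(\theta))$, with $\alpha$ and $\varphi$ independent of $k$. In terms of the Frobenius norm, $\alpha^2=\|\cM_{U_0}\|_F^2+2\ge1/\nu_{U_0}$. As $k\to\infty$, the relative measure of the set $|\operatorname{tr}\cM_W|\le2$ tends to $\langle\frac2\pi\arcsin(2/\alpha)\rangle\le2\langle\sqrt{\nu_{U_0}}\rangle<\delta$. \qed

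\section{Proof of Theorem~\ref{thm:both}}\label{app:both}

Here $s=\jj\omega$. Fix a positive multiple $m$ of $4$ and an integer $J\ge36m$. Choose $k_*$ with $\ell^6\le2^{k_*}<2\ell^6$, and put $\varepsilon=(mJ2^{k_*})^{-1/2}$.

\emph{One cell.} Let $h_{k+2}=-h_k$. A \emph{cell} is the piece of length $mP$ with $q=\varepsilon\sum_{k=0}^{m-1}h_k(\tau-kP)$. It has $\int q=0$ and $\|q\|_1=O(\ell^{-2})$. By \eqref{eq:born} and \eqref{eq:h}, its data $A_0,B_0$ satisfy $|B_0|\le3m\varepsilon$ for all $\omega$ when $N$ is large. On $\band$ we claim that
\begin{equation}
A_0=1+\varepsilon^2\Big(\frac m2+\sum_{k=1}^{m-1}(m-k)\zeta^k+o(1)\Big),\qquad \zeta=-\jj e^{-2\jj\theta}. \label{eq:cell}
\end{equation}
The sum comes from the pairs of distinct shapes in \eqref{eq:born}. It remains to see that the double integral of a single shape is $1/2+o(1)$. This is clear for $h_0$. For $h_1$, its real part is $\phi=|\hat h_1|^2/2$. By the Kramers--Kronig relation, its imaginary part is, up to sign,
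\[
\frac2\pi\int_0^\infty\frac{\phi(x\omega)-\phi(\omega)}{1-x^2}\,\dd x .
\]
For all $\omega>0$, \eqref{eq:h} gives $|\omega\phi'|\le C$ and $|\phi-1/2|\le C(\omega+1/\theta)$. Taking the geometric mean of the two resulting bounds, the numerator is at most $C[(\omega+1/\theta)(x+1/x)|\ln x|]^{1/2}$. So the integral is $o(1)$ on $\band$, which proves \eqref{eq:cell}.

\emph{Blocks.} Let $\mathcal U_0=\mathcal V_0$ be the cell. Let $\mathcal U_{k+1}$ and $\mathcal V_{k+1}$ be $\mathcal U_k$ followed by $\mathcal V_k$ and by $-\mathcal V_k$, respectively, where the sign acts on $q$. Denote the data of $\mathcal U_k$ by $A_k,B_k$ and those of $\mathcal V_k$ by $A_k',B_k'$. For some $|w|=1$,
\[
A_{k+1},A_{k+1}'=A_kA_k'\pm w\bar B_kB_k',\qquad B_{k+1},B_{k+1}'=B_kA_k'\pm w\bar A_kB_k' .
\]
Hence $\sigma_k=|B_k|^2+|B_k'|^2$ obeys $1+\sigma_{k+1}\le(1+\sigma_k)^2$. For all $\omega$ and $k\le k_*$, this gives
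\begin{equation}
\sigma_k\le(36m/J)\,2^{k-k_*}. \label{eq:golay}
\end{equation}
Also $A_{k+1}A_{k+1}'=(A_kA_k')^2(1-\gamma_k)$ with $|\gamma_k|\le\sigma_k^2/4$. Iterating and using \eqref{eq:cell}, we obtain on $\band$
\[
(A_{k_*}A_{k_*}')^{-J}=\Psi(\zeta)\,e^{O(m^2/J)+o(1)},\qquad \Psi(\zeta)=\exp\Big(-1-2\sum_{k=1}^{m-1}\Big(1-\frac km\Big)\zeta^k\Big),
\]
with an absolute constant in $O(m^2/J)$. This is a formula of O'Doherty--Anstey type \cite{ODA}. Positivity of the Fej\'er kernel gives $|\Psi|\le1$.

\emph{Profile.} Start with a taper from $z_+$ to $\sqrt{z_+z_-}$. Continue with $J$ copies each of $\mathcal U_{k_*}$ and $\mathcal V_{k_*}$, separated by constant gaps with lengths in $[0,P]$. Finish with a taper down to $z_-$ and a constant stretch that makes $y(\Theta)=N$. For large $N$, $z$ stays in $[z_-,z_+]$.

Any initial part of a block consists of a part of a cell and at most one piece $\pm\mathcal U_k$ or $\pm\mathcal V_k$ for each $k$. Since $\|S^{\pm1}\|=|A|+|B|\le e^{|B|}$, the bound \eqref{eq:golay} shows that all propagators are bounded, uniformly in $N$, $\omega$ and the gaps.

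\emph{Peak.} Let $A$ belong to the part between the tapers. By Lemma~\ref{lem:real} and \eqref{eq:ends}, $T_N$ differs negligibly from $\rho e^{-\jj\omega\Theta}/A$ on $\band$. Uniformly in the gaps, \eqref{eq:inv} gives
\[
x_N(\Theta+2P)=\frac\rho\pi\int_\band\im\frac{e^{2\jj\theta}}A\dlog+o(\ell).
\]
Choose the gap lengths independently and uniformly in $[0,P]$. For $\omega\in\band$, their phases are uniform up to a negligible error in total variation. Two pieces with data $A',B'$ and $A'',B''$ combine to $1/A=1/(A'A''+w\bar B'B'')$. This has modulus at most one, and its mean over $|w|=1$ is $1/(A'A'')$. By induction, the expectation of $1/A$ differs negligibly from $(A_{k_*}A_{k_*}')^{-J}$. Moreover,
\[
\langle e^{2\jj\theta}\Psi(\zeta)\rangle=-\jj\Psi'(0)=\frac{2\jj}e\Big(1-\frac1m\Big).
\]
Take $m$ large, and then $J$ much larger than $m^2$. By \eqref{eq:mean}, the expectation of $x_N(\Theta+2P)$ is at least $(1-\delta)\rho\ell/(e\pi)$ for large $N$. Fix gaps that attain at least the expectation.

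\emph{String stability.} By Lemma~\ref{lem:freq}(c), it suffices to bound $T_i(\jj\omega)$ for $\omega$ below a small constant. By Lemma~\ref{lem:real}, $|v_k|\le C|v_l|$ whenever $|k-l|\le\omega^{-2}$. From \eqref{eq:rec},
\begin{equation}
f_{k-1}\bar X_{k-1}-f_k\bar X_k=Z_k|X_k|^2-\jj\omega|f_{k-1}|^2. \label{eq:flux}
\end{equation}
Since $\re Z_k\ge c\omega^2$ and $\re(f_N\bar X_N)\ge0$, summing the real parts gives
\begin{equation}
\re(f_0\bar X_0)\ge c\omega^2\sum_{k=1}^N|X_k|^2 . \label{eq:diss}
\end{equation}
In particular $|X_0+f_0/z_1|\ge c|v_0|$, and so $|\Xr|\ge c|v_0|$ by \eqref{eq:ends}. It remains to prove $|v_i|\le C|v_0|$, which we already know if $N\le\omega^{-2}$.

Otherwise, let $\mathcal I\subset\{1,\dots,N\}$ be a set of $\lfloor\omega^{-2}\rfloor$ consecutive indices containing $i$. Summing \eqref{eq:flux} over $\mathcal I$ and using $|Z_k|\le C\omega$ gives $\sum_{\mathcal I}|f_{k-1}|^2\le C\sum_{\mathcal I}|X_k|^2+C|v_i|^2/\omega$. Hence
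\[
c\omega^{-2}|v_i|^2\le\sum_{k\in\mathcal I}\big(|X_k|^2+|f_{k-1}|^2\big)\le C\sum_{k\in\mathcal I}|X_k|^2+C|v_i|^2/\omega .
\]
For small $\omega$, the last term is at most half of the left side. Then \eqref{eq:diss} yields $|v_i|^2\le C|v_0|^2$. \qed

\end{document}
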